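# Distributed Convex Optimization in Arbitrary Norms Under Random Quantization: The Worst-Case Bit Cost Is Entropy to the Power 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits the nodes of a network must exchange to minimize the average of their private Lipschitz convex functions over a compact convex set in an arbitrary normed space. Suppose that, at the target accuracy, $H$ bits describe a feasible point and a centralized online method needs $N$ steps. Quantizing every step separately costs about $HN$ bits. We give a two-time-scale method with random quantization that needs only $O(N+H\sqrt N)$ bits on any fixed network. We also construct norms in which every randomized protocol needs $H\sqrt N$ bits, up to logarithmic factors. Thus the worst-case cost at constant relative accuracy is $H^{3/2}$, up to logarithms. Over sets whose $\epsilon$-entropy is $O(\epsilon^{-p})$ with $p>2$, the optimal worst-case error after $k$ rounds is $k^{-2/(3p)}$, again up to logarithms. In particular, finding a solution can be polynomially more expensive than transmitting it.

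## 1 Introduction

This paper concerns a network of nodes, each holding a private convex function, that must agree on a minimizer of the average over a common constraint set. Every link carries a fixed number of bits per round. We want the best convergence rate that this bandwidth allows.

In many applications the dimension is a poor measure of the size of the problem. Sensors may estimate a spectral density in the uniform norm, or processors may fit a probability distribution in a transport metric. The dimension is then infinite and the norm is not Euclidean. The number of bits needed to name a feasible point to a given accuracy, called the metric entropy of the set, is still finite.

Our starting point is the work of Doan, Maguluri, and Romberg [1]. They combine unbiased random quantization with two time scales, and obtain the rate $O(\ln k/k^{1/4})$ for nonsmooth convex problems on a box in Euclidean space. Adaptive quantization improves this rate [2]. With real-valued messages, Euclidean primal-dual methods reach accuracy $\epsilon$ in $O(1/\epsilon)$ rounds, the square root of the number of subgradient steps [6, 7]. Acceleration of this kind depends on the norm. For instance, smooth minimization admits essentially no acceleration in $\ell_\infty$ [12]. The effect of cuts and bandwidths on nonconvex stochastic problems is studied in [8].

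The study of the total number of bits goes back to Tsitsiklis and Luo [3]. They give a packing lower bound and a cutting-plane protocol whose cost is roughly quadratic in the dimension; see also [4, 5]. Other protocols run multiplicative weights or mirror descent and communicate samples or sparsified vectors [9, 10, 11]. In a general norm, this recipe takes $N$ steps of about $H$ bits each, where $H$ is the entropy and $N$ can be as large as $H$. We know of no better general bounds than $H$ from below and $H^2$ from above. We show that neither is the right answer.

**Main Contributions.** First, we give a method that reduces the cost from $HN$ to $O(N+H\sqrt{nN})$ bits for $n$ nodes, in every norm and on every compact convex set (Theorem 1). Second, we prove that $H\sqrt N$ is optimal up to logarithms, with no restriction on messages or local computation (Theorem 2). Third, we determine the optimal worst-case rate for sets of entropy $O(\epsilon^{-p})$, $p>2$ (Theorem 3). For a fixed network, and ignoring logarithms, the comparison is as follows.

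| Task or method | Bits at constant relative accuracy | Error after $k$ rounds |
|---|---|---|
| Transmitting a known solution | $H$ | $k^{-1/p}$ |
| Quantizing every step separately | $H^2$ | $k^{-1/(2p)}$ |
| This paper, upper and lower bound | $H^{3/2}$ | $k^{-2/(3p)}$ |

Several ingredients are borrowed. Our local step comes from the exponential multiplier method [13]. Our quantizer is the sampling code of [14], and codes of this type were used for federated learning in [16]. The balance between frequent cheap steps and rare expensive ones resembles variance reduction for matrix games [15]. The lower bound uses a variant of the pointer functions of [19, 20] and the lifting theorem of [21]. Two ideas are new to our knowledge. One is to use the multipliers as codebooks, so that a single inequality controls both error and message length. The other is a norm that holds many hard problems in a convex set of small entropy.

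### 1.1 Notation and Definitions

**Notation:** We write $\log$ for the base-2 logarithm and $\mathrm{KL}$ for relative entropy in nats. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_p,C_p$ depend only on $p$. Throughout, $\mathcal X$ is a compact convex set of diameter $D>0$ in a real normed space. A *test* is a linear functional of norm at most one.

The *entropy number* $e_j$, for $j\ge0$, is the least $\epsilon$ such that $2^j$ closed balls of radius $\epsilon$ centered in $\mathcal X$ cover $\mathcal X$. The centers form an *$\epsilon$-net*.

An *online rule* chooses $x(t)\in\mathcal X$ as a deterministic function of tests $\omega_1,\dots,\omega_{t-1}$. The *regret number* is

$$\rho_N=\inf_{\text{rules}}\ \sup_{\omega_1,\dots,\omega_N}\ \max_{u\in\mathcal X}\ \frac1N\sum_{t=1}^N\omega_t(x(t)-u).$$

This is the accuracy that the best online rule guarantees for 1-Lipschitz convex functions after $N$ subgradient steps. In a Euclidean norm, $\rho_N\le D/\sqrt N$. The first step alone shows that $\rho_N>0$.

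We use the following standard bound [18, Theorem 2.2]. If the losses of $J$ experts lie, at each step, in an interval of length $R$, then the total regret of exponential weights over $N$ steps is at most

$$R\sqrt{N\ln J/2}.\tag{1}$$

**Random Quantization:** The quantizer in [1] replaces a vector by a random grid point with the same mean. We replace a subgradient by a random test with the same mean, and encode it using the rejection sampling lemma of [14], which states the following.

Let two parties share randomness and a distribution $\nu$ with full support on a finite set. For any distribution $q$ known to the sender, there is a prefix-free message from which the receiver obtains an exact sample of $q$, and

$$\mathbb E[\text{message length}]\le C\big(\mathrm{KL}(q\|\nu)+1\big).\tag{2}$$

Decoding does not require knowledge of $q$. We call $\nu$ the *codebook*.

## 2 Problem Formulation

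Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and diameter $h$. Node $i$ holds a convex $L$-Lipschitz function $f_i:\mathcal X\to\mathbb R$. The problem is

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^nf_i(x).$$

Let $x^*$ be a minimizer and $f^*=f(x^*)$.

In each round, every link carries $b\ge1$ bits in each direction. The nodes know $\mathcal G$, $\mathcal X$, and $L$, and they share a random seed. Local computation is unrestricted. After $k$ rounds, node $i$ outputs $z_i\in\mathcal X$. The *optimal error* $\mathcal E(k)$ is the infimum of all $\epsilon$ for which some $k$-round protocol satisfies

$$\Pr\Big[\max_if(z_i)-f^*\le\epsilon\Big]\ge\frac23\qquad\text{for all admissible }f_1,\dots,f_n.$$

A packing argument, as in [3], shows that the nodes must at least pay for describing the answer.

**Proposition 1.** *If $\mathcal G$ has a cut with $\kappa$ edges and $B=\kappa bk$, then $\mathcal E(k)\ge Le_{B+1}/4$.*

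*Proof.* Greedily choose $2^{B+1}$ points of $\mathcal X$ at mutual distance at least $e_{B+1}$, and draw $v$ uniformly among them. Give the function $L\|x-v\|$ to the nodes on the larger side of the cut, and zero to the others. For a fixed seed, the output of a node on the smaller side takes at most $2^B$ values. With probability at least $1/2$ it is therefore at distance at least $e_{B+1}/2$ from $v$. ∎

## 3 A Two-Time-Scale Method Under Random Quantization

In this section and in Lemmas 1 and 2, we divide the functions by $L$ and assume $L=1$. Fix integers $H,N\ge1$ and set

$$\varepsilon=e_H+\rho_N,\qquad T=\big\lceil\sqrt{N/n}\,\big\rceil,\qquad m=\lceil N/T\rceil,\qquad\beta=\frac{H}{T\varepsilon}.\tag{3}$$

The method runs for $T$ epochs of $m$ steps, and $N\le Tm\le2N$.

Take an online rule with average regret at most $2\rho_N$ over $N$ steps, and restart it after step $N$. An unfinished run can be padded with zero tests. Hence, for all tests and all $u\in\mathcal X$,

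$$\sum_{t=1}^{Tm}\omega_t(x(t)-u)\le4N\rho_N.\tag{4}$$

Fix an $e_H$-net $\mathcal N$ with at most $2^H$ points. For each ordered pair $u,v\in\mathcal N$, the Hahn–Banach theorem gives a test with $\omega(u-v)=\|u-v\|$. Let $\Omega$ be the set of these tests. Then $|\Omega|\le4^H$, and rounding $x,y$ to the net gives

$$\|x-y\|\le\max_{\omega\in\Omega}\omega(x-y)+4e_H\qquad(x,y\in\mathcal X).\tag{5}$$

For a distribution $\nu$ on $\Omega$ and a vector $v$, define

$$\psi_\nu(v)=\frac1\beta\ln\sum_{\omega}\nu(\omega)e^{\beta\omega(v)},\qquad \nu^{v}(\omega)=\nu(\omega)\,e^{\beta\omega(v)-\beta\psi_\nu(v)}.$$

The function $\psi_\nu$ is convex, differentiable, and 1-Lipschitz. Its derivative at $v$ is the mean of the distribution $\nu^v$.

> **Algorithm 1: Random Quantization With Learned Codebooks**
>
> **1. Initialize:** Every codebook $\nu_i(1)$ is uniform on $\Omega$.
>
> **2. Iteration:** For each epoch $s=1,\dots,T$:
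>
> *Fast time scale.* At each of the $m$ steps $t$ of the epoch, all nodes obtain $x(t)$ from the online rule. Node $i$ computes
> $$y_i(t)\in\arg\min_{y\in\mathcal X}\big\{f_i(y)+\psi_{\nu_i(s)}(x(t)-y)\big\},\qquad q_i(t)=\nu_i(s)^{\,x(t)-y_i(t)}.$$
> The seed selects a uniformly random node $I$. This node broadcasts a sample $\omega_t\sim q_I(t)$, using the codebook $\nu_I(s)$ and fresh shared randomness.
>
> *Slow time scale.* Let $\bar x(s)$ and $\bar y_i(s)$ be the averages over the epoch. Node $i$ rounds $\bar y_i(s)$ to a nearest point $\hat y_i(s)\in\mathcal N$. If $s<T$, it broadcasts this point with $H$ bits, and all nodes set
> $$\nu_i(s+1)=\nu_i(s)^{\,\bar x(s)-\hat y_i(s)}.$$
>
> **3. Output:** Every node returns $z=\frac1{Tm}\sum_tx(t)$.

The iterates $x(t)$ and all codebooks are known to every node, so every message can be decoded.

### 3.1 The Role of $\beta$

The mean $g_i(t)$ of $q_i(t)$ is a subgradient of $f_i$ at $y_i(t)$. In choosing it, the node trades the quality of the resulting linear bound at $x(t)$ against the cost of sending it. The price is $1/\beta$ per nat.

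The slow updates adapt the codebooks so that the total loss in accuracy is only $O(H/(\beta T))$. We will see that a fast message then costs $O(1+H/T)$ bits on average. The total is $O(N+NH/T+n(T-1)H)$, and the choice of $T$ in Eq. (3) balances the two time scales. With $T=1$ there is no slow time scale, and the bound becomes $O(HN)$.

## 4 Convergence Results

We first state five lemmas and then the main theorems. The theorems are proved in Section 5 and the lemmas in the appendix.

### 4.1 Preliminaries

For a step $t$ in epoch $s$, write

$$F_i(t)=f_i(y_i(t))+\psi_{\nu_i(s)}(x(t)-y_i(t)),\qquad d_i(t)=\mathrm{KL}(q_i(t)\,\|\,\nu_i(s)).$$

The first two lemmas describe the fast and slow time scales. Both hold on every sample path.

**Lemma 1.** *For all $i$, $t$, and $u\in\mathcal X$,*

$$F_i(t)+\frac{d_i(t)}\beta\le f_i(u)+g_i(t)(x(t)-u).$$

**Lemma 2.** *For all $i$,*

$$f_i(z)\le\frac1{Tm}\sum_{t=1}^{Tm}F_i(t)+6e_H+2\varepsilon.$$

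The next lemma bounds regret by entropy. It is the chaining argument of Cesa-Bianchi and Lugosi [17].

**Lemma 3.** *For all $H,N\ge1$,*

$$\rho_N\le e_H+D\sqrt{H/N}\qquad\text{and}\qquad\rho_N\le\frac C{\sqrt N}\sum_{j=0}^{N-1}\frac{e_j}{\sqrt{j+1}}.$$

We now construct the norm for the lower bound. Let $\{P_\xi\times Q_\xi\}_{\xi\in\Sigma}$ be a finite family of pairwise disjoint product sets, called *rectangles*, with $|\Sigma|\ge2$. Following an idea of Yannakakis [22], we record which rectangles have intersecting first factors:

$$\sigma(\xi',\xi)=\begin{cases}0&\text{if }\xi'=\xi,\\ 1&\text{if }\xi'\ne\xi\text{ and }P_{\xi'}\cap P_\xi\neq\emptyset,\\ -1&\text{otherwise.}\end{cases}$$

For distinct words $v',v\in\Sigma^r$, let $S(v',v)=\sigma(v'_t,v_t)$, where $t$ is the first position at which they differ. Put $S(v,v)=0$. Equip $\mathbb R^{\Sigma^r}$ with the norm

$$\|x\|_S=\max\{\|x\|_\infty,\|Sx\|_\infty\},$$

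and let $K$ be the simplex of probability distributions on $\Sigma^r$. It lies in the unit ball.

For $a=(a_1,\dots,a_r)$, let $K_a$ be the face of $K$ spanned by the words $v$ with $a_t\in P_{v_t}$ for all $t$. Define $K'_{a'}$ in the same way using the sets $Q_{v_t}$.

**Lemma 4.** *Let $\tau=\log|\Sigma|$.*

*(a) For every $\epsilon>0$, the set $K$ has an $\epsilon$-net with at most $2^{C\tau(r+\tau)/\epsilon^2}$ points.*

*(b) Suppose that $(a_t,a'_t)\in P_{v^*_t}\times Q_{v^*_t}$ for all $t$. Then every $x\in K$ satisfies*

$$1-x(v^*)\le\operatorname{dist}(x,K_a)+\operatorname{dist}(x,K'_{a'}).$$

*Sketch of Proof.* A coordinate of $Sx$ looks beyond a prefix only through the mass on that prefix. Hence $x$ can be noticeably spread out at only a few positions, and each of these costs about $\tau^2$ bits. Every other position costs about $\tau$ bits. For (b), row $v^*$ of $S$ has opposite signs on the two faces.

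The last lemma gives rectangles that take $O(r)$ bits to name but nearly $r^2$ bits each to find.

**Lemma 5.** *Let $H\ge2$ and $C\log^6H\le N\le H$, and put $r=\lfloor\sqrt N\rfloor$ and $M=\lfloor H/N\rfloor$. There are pairwise disjoint rectangles with $1\le\log|\Sigma|\le Cr$ and the following property. Suppose that Alice and Bob receive the first and second coordinates of $Mr$ pairs, each promised to lie in some rectangle. Any protocol with shared randomness in which Alice names all $Mr$ rectangles with probability at least $2/3$ exchanges at least $cH\sqrt N/\log^2H$ bits in the worst case.*

### 4.2 The Number of Bits

**Theorem 1.** *For every normed space, every compact convex set $\mathcal X$, and all $H,N\ge1$, Algorithm 1 satisfies*

$$\mathbb E[f(z)]-f^*\le8L(e_H+\rho_N).$$

*The expected total length of its messages is at most $C(N+H\sqrt{nN})$. Consequently,*

$$k\ge C\Big(hN+\frac{H\sqrt{nN}}b\Big)\quad\Longrightarrow\quad\mathcal E(k)\le48L(e_H+\rho_N).\tag{6}$$

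*Proof Sketch.* Lemmas 1 and 2 bound the sum of the error and the scaled coding cost in terms of the regret of the online rule. Both quantities are nonnegative, so both are small.

To express this through entropy alone, let $0<\delta\le1$, choose $H$ with $e_H\le\delta D$, and take $N=\lceil H/\delta^2\rceil$. By Lemma 3, the expected error is at most $24\delta LD$, and the expected number of bits is

$$O\big(H/\delta^2+\sqrt n\,H^{3/2}/\delta\big).$$

The next theorem shows that the square root in Theorem 1 and this exponent $3/2$ are both optimal.

**Theorem 2.** *Let $H\ge2$ and $C\log^6H\le N\le H$. There is a polytope $\mathcal X$ in the unit ball of a finite-dimensional normed space such that*

$$e_j\le C\sqrt{H/j},\qquad\rho_j\le C\sqrt{N/j}\qquad\text{for all }j\ge1,\tag{7}$$

*and the following holds. Every two-node randomized protocol that achieves error at most $L/16$ on $\mathcal X$ with probability at least $2/3$ exchanges, in the worst case, at least*

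$$\frac{cH\sqrt N}{\log^2H\,\log(2H/N)}$$

*bits. For $N=H$, this is $cH^{3/2}/\log^2H$.*

*Proof Sketch.* We take a product of $M$ copies of $K$. By Lemma 4, it has small entropy, yet an approximate minimizer reveals most of the rectangles in Lemma 5.

By Eq. (7), Theorem 1 solves these same problems with $O(H\sqrt N)$ bits.

### 4.3 The Optimal Rate of Convergence

**Theorem 3.** *Let $p>2$.*

*(a) If $e_j\le(j+1)^{-1/p}$ for all $j\ge0$, then in every norm and on every graph,*

$$\mathcal E(k)\le C_pL\left[\Big(\frac{\sqrt n}{bk}\Big)^{2/(3p)}+\Big(\frac hk\Big)^{1/p}\right].$$

*(b) There is a single compact convex set in a Banach space, with $e_j\le(j+1)^{-1/p}$ for all $j\ge0$, for which the following holds for all graphs and all $b,k\ge1$. If a cut has $\kappa$ edges and $\theta n$ nodes on its smaller side, and $B=\kappa bk$, then*

$$\mathcal E(k)\ge c_p\theta L\big(B\log^2(2B)\big)^{-2/(3p)}.$$

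*Proof Sketch.* Part (a) is Theorem 1 with $N=H$. Part (b) combines scaled copies of the sets in Theorem 2.

For a fixed graph and bandwidth, the second term in (a) is of lower order. The two bounds then agree up to a power of $\log k$.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 1

Assume $L=1$. Let $\bar g(t)$ and $\bar d(t)$ be the averages of $g_i(t)$ and $d_i(t)$ over the nodes. Substitute Lemma 1 with $u=x^*$ into Lemma 2, and average over $i$:

$$f(z)-f^*+\frac1{\beta Tm}\sum_t\bar d(t)\le\frac1{Tm}\sum_t\bar g(t)(x(t)-x^*)+6e_H+2\varepsilon.$$

The history before step $t$ determines $x(t)$ and every $q_i(t)$. Given this history, $\omega_t$ has mean $\bar g(t)$. Taking expectations and using Eq. (4) therefore gives

$$\mathbb E[f(z)-f^*]+\frac1{\beta Tm}\sum_t\mathbb E[\bar d(t)]\le4\rho_N+6e_H+2\varepsilon\le8\varepsilon.$$

Since $z\in\mathcal X$, both terms on the left are nonnegative. This proves the error bound. It also gives

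$$\sum_t\mathbb E[\bar d(t)]\le8\varepsilon\beta Tm=8Hm\le\frac{16HN}T\le16H\sqrt{nN}.$$

By Eq. (2), the message at step $t$ has conditional expected length at most $C(\bar d(t)+1)$. The slow messages contain $n(T-1)H\le H\sqrt{nN}$ bits. This proves the bound on the total length.

It remains to count rounds. If $n\ge N$, there are no slow messages. Otherwise there are at most $\sqrt{nN}\le N$ of them. So there are at most $3N$ messages in all.

Send them one after another, pipelining each along a shortest-path tree rooted at its sender. A message of length $\ell$ reaches every node within $h+\lceil\ell/b\rceil$ rounds. The code is prefix-free, so by then all nodes know $\ell$ and agree on when the next message starts. The expected duration is at most $C(hN+H\sqrt{nN}/b)$.

Stop the method at six times this bound, with an arbitrary output if it has not finished. By Markov's inequality, it fails to finish with probability at most $1/6$. The error of the completed method exceeds $48\varepsilon$ with probability at most $1/6$. This proves Eq. (6). ∎

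### 5.2 Proof of Theorem 2

Take $r$, $M$, and the rectangles from Lemma 5, and construct $K$ as in Section 4.1. Let

$$\mathcal X=K^M,\qquad\|(x_1,\dots,x_M)\|=\frac1M\sum_{j=1}^M\|x_j\|_S.$$

A product of the nets in Lemma 4(a) is an $\epsilon$-net with at most $2^{CMr^2/\epsilon^2}\le2^{CH/\epsilon^2}$ points. This gives the first bound in Eq. (7).

Every test on the product is an average of $M$ tests, one on each factor. Run exponential weights over the vertices of each factor. Each has at most $2^{Cr^2}\le2^{CN}$ vertices, so Eq. (1) gives the second bound in Eq. (7).

Now suppose that a protocol achieves error $L/16$ with $B$ bits. Divide the $Mr$ pairs of Lemma 5 into $M$ groups of size $r$, and assign one group to each factor. Write $a^j,a'^j$ for the inputs assigned to factor $j$, and $v^j$ for their word of rectangles. Alice and Bob form

$$f_1(x)=\frac LM\sum_j\operatorname{dist}(x_j,K_{a^j}),\qquad f_2(x)=\frac LM\sum_j\operatorname{dist}(x_j,K'_{a'^j}).$$

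These functions are convex and $L$-Lipschitz. Both vanish at the point masses on the words $v^j$, so $f^*=0$.

If Alice's output $x$ satisfies $f(x)\le L/16$, then Lemma 4(b) gives

$$\frac1M\sum_j\big(1-x_j(v^j)\big)\le\frac18.$$

Thus $x_j(v^j)>1/2$ in all but at most $M/4$ factors. Alice announces a word of largest mass in each factor, and both players report whether it agrees with their inputs. This costs at most $CH$ bits. Since the rectangles are disjoint, a word accepted by both is correct.

They now repeat the procedure with fresh randomness. If $R$ groups remain unsolved, they assign each to at least $\lfloor M/R\rfloor\ge M/(2R)$ factors. A successful run leaves at most $R/2$ groups unsolved. Hence at most $\log(2M)$ successful runs are needed, and the expected number of runs is at most $\frac32\log(2M)$.

By Markov's inequality, $5\log(2M)$ runs suffice with probability at least $2/3$. Lemma 5 yields

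$$5\log(2M)\,(B+CH)\ge\frac{cH\sqrt N}{\log^2H}.$$

If the constant in the hypothesis $N\ge C\log^6H$ is large enough, the term containing $CH$ is at most half of the right side. The theorem follows. ∎

### 5.3 Proof of Theorem 3

(a) Since $p>2$, the second bound of Lemma 3 gives $e_N+\rho_N\le C_pN^{-1/p}$. Take

$$H=N=\Big\lfloor c\min\big\{k/h,\ (bk/\sqrt n)^{2/3}\big\}\Big\rfloor$$

with $c$ small enough. If $N\ge1$, Eq. (6) gives the claim. If $N=0$, it follows from $\mathcal E(k)\le LD\le2L$.

(b) For $i\ge i_0$, where $i_0$ is a large constant, let $\mathcal X_i$ be the set of Theorem 2 with $H=N=2^i$. Put $\delta_i=2^{-i/p}$ and

$$\mathcal X=\prod_{i\ge i_0}\delta_i\mathcal X_i,\qquad\|x\|=\sup_i\|x_i\|.$$

This is a compact convex subset of the Banach space of sequences with $\|x_i\|\to0$.

In an $\epsilon$-net, a factor with $2\delta_i\le\epsilon$ needs only one point. By Eq. (7), the remaining factors need at most

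$$\sum_{i:\,2\delta_i>\epsilon}\frac{C2^i\delta_i^2}{\epsilon^2}\le C_p\epsilon^{-p}$$

bits, because the sum is geometric with ratio $2^{1-2/p}>1$. Hence $e_j\le C_p(j+1)^{-1/p}$. Rescaling $\mathcal X$ at the end removes this constant and changes only $c_p$.

Let $(U,U^c)$ be the cut, and let $(\phi_1,\phi_2)$ be any admissible two-node instance on $\mathcal X_i$. Give the nodes of $U$ and of $U^c$, respectively, the $L$-Lipschitz functions

$$\frac{\theta n}{|U|}\,\delta_i\phi_1(x_i/\delta_i)\qquad\text{and}\qquad\frac{\theta n}{|U^c|}\,\delta_i\phi_2(x_i/\delta_i).$$

The network objective is $2\theta\delta_i$ times the two-node objective. Two players can simulate the two sides of the cut with $2B$ bits. A network protocol with error $\theta\delta_iL/8$ therefore gives a two-node protocol with error $L/16$, and Theorem 2 forces $2B\ge c2^{3i/2}/i^2$.

Choose the least $i\ge i_0$ that violates this inequality. Then $\mathcal E(k)\ge\theta\delta_iL/8$ and $2^i\le C(B\log^2(2B))^{2/3}$, which proves the claim. ∎

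## 6 Concluding Remarks

Up to logarithms, we have determined the worst-case cost of finite bandwidth in terms of the metric entropy of the constraint set. The optimal method uses random quantization and two time scales, as in [1], but its slow time scale learns how to encode the fast one.

The lower bound uses a specially constructed norm, so particular norms may allow faster rates. We have not determined the optimal dependence on $n$ or the rates for $p\le2$. Algorithm 1 also works with nets of exponential size, so it is efficient in communication only.

## References

1. T. T. Doan, S. T. Maguluri, J. Romberg. Distributed stochastic approximation for solving network optimization problems under random quantization. arXiv:1810.11568, 2018.
2. T. T. Doan, S. T. Maguluri, J. Romberg. Fast convergence rates of distributed subgradient methods with adaptive quantization. arXiv:1810.13245, 2018.
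3. J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
4. S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
5. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
6. G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.
7. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.
8. A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
9. J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. *ICML*, 2019.
10. H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. *ALT*, 2012.
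11. D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
12. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
13. P. Tseng, D. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Math. Program.*, 1993.
14. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
15. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
16. B. Isik, F. Pase, D. Gündüz, S. Koyejo, T. Weissman, M. Zorzi. Adaptive compression in federated learning via side information. *AISTATS*, 2024.
17. N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 1999.
18. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
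19. M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. *SIAM J. Comput.*, 2018.
20. M. Göös, T. S. Jayram, T. Pitassi, T. Watson. Randomized communication versus partition number. *ACM Trans. Comput. Theory*, 2018.
21. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *SIAM J. Comput.*, 2020.
22. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## A Proofs of Results in Section 4.1

### A.1 Proof of Lemma 1

We drop the indices $s$ and $t$, and write $y,q,g,\nu$ for the variables of node $i$. For $0<\alpha\le1$, the minimality of $y$ and the convexity of $f_i$ give

$$0\le\alpha\big(f_i(u)-f_i(y)\big)+\psi_\nu\big(x-y-\alpha(u-y)\big)-\psi_\nu(x-y).$$

Divide by $\alpha$ and let $\alpha\to0$ to obtain $f_i(y)\le f_i(u)-g(u-y)$.

Since $\ln(q(\omega)/\nu(\omega))=\beta\omega(x-y)-\beta\psi_\nu(x-y)$, we also have

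$$\psi_\nu(x-y)+\frac1\beta\mathrm{KL}(q\|\nu)=g(x-y).$$

Adding the two relations proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $\hat y=\frac1T\sum_s\hat y_i(s)\in\mathcal X$. The definitions give $\psi_\nu(v)+\psi_{\nu^v}(v')=\psi_\nu(v+v')$, so the slow updates telescope:

$$\sum_{s=1}^T\psi_{\nu_i(s)}\big(\bar x(s)-\hat y_i(s)\big)=\psi_{\nu_i(1)}\big(T(z-\hat y)\big)\ge T\max_{\omega\in\Omega}\omega(z-\hat y)-\frac{\ln|\Omega|}\beta.$$

By Eq. (3), $\ln|\Omega|/(\beta T)\le2\varepsilon$. Lipschitz continuity, convexity, and Eq. (5) now give

$$f_i(z)\le f_i(\hat y)+\|z-\hat y\|\le\frac1T\sum_s\Big[f_i(\hat y_i(s))+\psi_{\nu_i(s)}\big(\bar x(s)-\hat y_i(s)\big)\Big]+4e_H+2\varepsilon.$$

Replacing $\hat y_i(s)$ by $\bar y_i(s)$ changes each bracket by at most $2e_H$. After this replacement, Jensen's inequality bounds the bracket by the average of $F_i(t)$ over epoch $s$. ∎

### A.3 Proof of Lemma 3

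The first bound follows from Eq. (1), with the points of an $e_H$-net as experts.

For the second, put $j_\ell=\min\{2^\ell-1,N\}$, and let $J$ be the first index with $j_J=N$. Build a tree whose level $\ell$, for $0\le\ell\le J$, is an $e_{j_\ell}$-net with at most $2^{j_\ell}$ points. Attach each vertex to a nearest point of the preceding level, and delete the branches that do not reach level $J$.

A leaf always plays its own point. An inner vertex plays the exponential-weights average of the points played by its children. Every point played is a convex combination of leaves and so belongs to $\mathcal X$.

A vertex of level $\ell$ has at most $2^{2^{\ell+1}}$ children. Their points lie within $R_\ell=\sum_{i=\ell}^{J-1}e_{j_i}$ of that vertex. By Eq. (1), its total regret against any child is at most $2R_\ell2^{\ell/2}\sqrt N$.

Use the point played by the root as $x(t)$. Summing the regrets along the path to the leaf nearest to the comparator gives

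$$\rho_N\le e_N+\frac2{\sqrt N}\sum_{\ell<J}2^{\ell/2}R_\ell\le e_N+\frac C{\sqrt N}\sum_{i<J}2^{i/2}e_{2^i-1}.$$

Since $e_j$ is nonincreasing, both terms are at most $CN^{-1/2}\sum_{j<N}e_j/\sqrt{j+1}$. ∎

### A.4 Proof of Lemma 4

(a) For $\epsilon\ge2$, one point suffices. Otherwise put $\eta=\epsilon/10$ and fix $x\in K$.

For a prefix $u$, let $x[u]$ be the total mass of the words extending it. Call $u$ *heavy* if $x[u]>\eta$, and *light* otherwise. The empty prefix is heavy. There are at most $1/\eta$ heavy prefixes of each length, and at most $1/\eta$ maximal ones.

For heavy $u$, let $\gamma(u)$ be the total mass of its light one-letter extensions. Each word has at most one shortest light prefix, so $\sum_u\gamma(u)\le1$. Also put

$$\alpha(u)=\sum_{v\text{ not extending }u}S(v',v)\,x(v),$$

where $v'$ is any word extending $u$. This value does not depend on the choice of $v'$.

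Consider a word $v'$ with longest heavy prefix $u$. If $u=v'$, then $(Sx)(v')=\alpha(u)$. Otherwise let $\xi'$ be the letter of $v'$ following $u$. The words extending $u\xi'$ have mass at most $\eta$, so

$$\Big|(Sx)(v')-\alpha(u)-\sum_{\xi:\,u\xi\text{ heavy}}\sigma(\xi',\xi)x[u\xi]-\sum_{\xi:\,u\xi\text{ light}}\sigma(\xi',\xi)x[u\xi]\Big|\le\eta.\tag{8}$$

We record the following information about $x$.

1. The maximal heavy prefixes, which determine all heavy prefixes. This takes at most $Cr\tau/\eta$ bits.

2. The numbers $x[u]$, $\alpha(u)$, and $\gamma(u)$ for every heavy $u$, each to within $\eta^2$. This takes at most $C(r/\eta)\log(2/\eta)$ bits.

3. For each heavy $u$ with $\gamma(u)>\eta$, a list of $\lceil2\ln(4|\Sigma|)\gamma(u)^2/\eta^2\rceil$ letters. We require that, for every $\xi'$, the average of $\gamma(u)\sigma(\xi',\cdot)$ over the list be within $\eta$ of the last sum in Eq. (8).

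The lists in item 3 exist by Maurey's sampling argument. Draw letters $\xi$ with $u\xi$ light independently, with probabilities $x[u\xi]/\gamma(u)$. Hoeffding's inequality and a union bound over $\xi'$ show that the requirement fails with probability at most $1/2$. Since $\sum_u\gamma(u)^2\le1$, the lists contain at most $C\tau/\eta^2$ letters in all. Including delimiters, they take at most $C(\tau^2/\eta^2+r/\eta)$ bits.

The whole record thus has at most $C\tau(r+\tau)/\eta^2$ bits. It determines every coordinate of $x$ to within $\eta$. In Eq. (8), it determines $\alpha(u)$ to within $\eta^2$, the heavy sum to within $\eta$, and the light sum to within $\eta+\eta^2$. Here the light sum is estimated by zero when $u$ has no list. So the record determines every coordinate of $Sx$ to within $5\eta$.

Two points with the same record are therefore within $10\eta=\epsilon$ of each other. One point for each record that occurs forms the required net.

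(b) Let $v\ne v^*$, and let $t$ be the first position at which they differ. If $v$ is a vertex of $K_a$, then $a_t\in P_{v_t}\cap P_{v^*_t}$, so $S(v^*,v)=1$. If $v$ is a vertex of $K'_{a'}$, then $Q_{v_t}$ meets $Q_{v^*_t}$. The rectangles are disjoint, so $P_{v_t}\cap P_{v^*_t}=\emptyset$ and $S(v^*,v)=-1$.

Thus all $y\in K_a$ and $y'\in K'_{a'}$ satisfy

$$y(v^*)+(Sy)(v^*)=1,\qquad y'(v^*)-(Sy')(v^*)=1.$$

By the definition of the norm,

$$x(v^*)+(Sx)(v^*)\ge1-2\|x-y\|_S,\qquad x(v^*)-(Sx)(v^*)\ge1-2\|x-y'\|_S.$$

Add these inequalities and take $y,y'$ nearest to $x$. ∎

### A.5 Proof of Lemma 5

We use the lifting theorem of [21, Theorem 1], which states the following. Let $\Phi:\{0,1\}^{n_0}\to\{0,1\}$ and $\mu=n_0^{256}$. For each variable $j$, give Alice an index $\iota_j\in\{1,\dots,\mu\}$ and Bob a string $Y_j\in\{0,1\}^\mu$. Then the randomized communication complexity of $\Phi(Y_1[\iota_1],\dots,Y_{n_0}[\iota_{n_0}])$ is $\Theta(\log n_0)$ times the randomized query complexity of $\Phi$. Both are taken with error probability $1/3$.

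*The function.* Put $\lambda=\lceil\log H\rceil$, $w=\lfloor\sqrt N/\lambda\rfloor$, and $\ell=\lfloor w/\lambda\rfloor$. By the hypothesis on $N$, all three are large. An *array* has $\ell$ rows and $w$ columns. Each cell holds a flag bit, a type bit, a value bit, and a list of $\ell$ fields of $\lambda$ bits each.

For a row $i$, a list $\pi\in\{1,\dots,w\}^\ell$, and a bit $\zeta$, the *certificate* $(i,\pi,\zeta)$ asserts that:

- the only flagged cell in row $i$ is $(i,\pi_i)$;
- this cell, called *special*, has type 1, value $\zeta$, and list $\pi$;
- for each $i'\ne i$, the cell $(i',\pi_{i'})$ is flagged and has type 0.

A certificate fixes at most $4w$ bits, and there are at most $2\ell\,2^w$ certificates.

No array satisfies two certificates. If their special rows differ, one of them requires a flagged cell of type 0 in a row whose only flagged cell has type 1. If their special rows agree, they have the same special cell, and hence the same $\pi$ and $\zeta$.

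Define $\Phi$ on $Mr$ arrays. If every array satisfies a certificate, $\Phi$ is the parity of their values $\zeta$. Otherwise $\Phi=0$. The number of variables is $n_0=Mr\ell w(3+\ell\lambda)$. It lies between $\sqrt H$ and $4H^2$, so $\log n_0=\Theta(\lambda)$.

*Its query complexity.* Choose $(i,\pi,\zeta)$ uniformly and independently for each array, and set all bits not fixed by this certificate to zero. By Yao's principle, it suffices to consider a deterministic algorithm on this distribution. We let each query reveal a whole cell, and assume that no cell is queried twice. Put $A=\ell w/32$.

Fix one array. We claim that its special cell is among the first $A$ queries to that array with probability at most $1/8$. Modify the input by setting the type, value, and list of this cell to zero. The original and modified runs agree until this cell is queried, and the modified input is independent of $i$.

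Consider the first $A$ queries to the array in the modified run. At most $2A/w$ rows receive more than $w/2$ of them. Each query among the first $w/2$ in its row finds a flag with conditional probability at most $2/w$. So the expected number of flags found is at most $4A/w=\ell/8$. Since $i$ is uniform and independent of this run, the claim follows.

Now suppose that the algorithm makes at most $MrA/2$ queries. If it finds every special cell, then in at least half of the arrays it does so within $A$ queries to that array. By the claim and Markov's inequality, this has probability at most $1/4$.

If it misses a special cell, the parity is uniform given everything it has seen. Its success probability is therefore at most $1/4+3/8<2/3$. So the randomized query complexity of $\Phi$ is at least $Mr\ell w/64$. By the lifting theorem, the two-party version of $\Phi$ needs at least

$$c\lambda Mr\ell w\ge\frac{cH\sqrt N}{\log^2H}\tag{9}$$

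bits.

*The rectangles.* Consider the two-party encoding of a single array. A letter $\xi\in\Sigma$ consists of a certificate together with an index $\iota_j$ for each variable $j$ that it fixes. Let $P_\xi$ be the set of Alice's inputs with these indices. Let $Q_\xi$ be the set of Bob's inputs for which the bits $Y_j[\iota_j]$ have the values required by the certificate.

A pair in $P_\xi\times Q_\xi$ determines its certificate and its indices, so these rectangles are pairwise disjoint. Their union is exactly the set of encodings of arrays that satisfy a certificate. Moreover,

$$\log|\Sigma|\le\log\big(2\ell\,2^w\mu^{4w}\big)\le Cw\lambda\le Cr.$$

Finally, suppose that Alice can name all $Mr$ rectangles using $B$ bits. On an arbitrary input, run this protocol and stop it after $B$ bits. Alice sends her list, and both players check it against their inputs. This takes at most $CH$ further bits. If the list passes, they output the parity of its values, and otherwise they output zero.

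This computes the two-party version of $\Phi$ with probability at least $2/3$ on every input. Hence $B+CH$ is at least the bound in Eq. (9). Since $N\ge C\log^6H$ with a large constant, the term $CH$ can be absorbed. ∎
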